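# A Short Proof of the Rates for Stochastic Mirror Descent Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanzely and Richtárik [7] proved that Relative Randomized Coordinate Descent (relRCD) converges linearly under relative strong convexity and an expected separable overapproximation. We derive this result from one first order optimality condition and one induction. Their theorem makes three assertions. We prove the two concerning function values and step lengths with the original constants. The third, concerning the distance to the optimum, is false as printed. We give a counterexample and prove a corrected bound with the same rate. The same optimality condition yields their second key theorem, on Relative Stochastic Gradient Descent (relSGD), and two telescoping sums replace the generalized Gamma function in their stepsize analysis.

## 1 Introduction

Randomized first order methods can be analyzed without Lipschitz continuous gradients, provided that the curvature of the objective is compared with that of a suitable reference function. This note simplifies one such analysis. The problem is

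$$\min f(x)\quad\text{subject to}\quad x\in Q, \tag{1}$$

with $Q\subseteq\mathbb R^n$ convex and $f$ convex and differentiable. As in [7], we assume that (1) has a solution $x_*$, that the subproblems defining the algorithms have solutions, and that the expectations in the hypotheses exist. Statement numbers of [7] refer to the arXiv version of March 2018, which is the only version discussed here.

### 1.1 Relative smoothness

For a differentiable function $\phi$, write

$$D_\phi(u,x)=\phi(u)-\phi(x)-\langle\nabla\phi(x),u-x\rangle .$$

Fix a strictly convex differentiable reference function $h$. The inequalities

$$\mu D_h(u,x)\;\le\; D_f(u,x)\;\le\; L D_h(u,x),\qquad u,x\in Q, \tag{2}$$

say that $f$ is *$\mu$-strongly convex* and *$L$-smooth relative to $h$*, respectively [1, 2, 11].

### 1.2 Contributions

We treat both methods of [7] as the minimization of a random model over the whole of $Q$:

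$$\boxed{\;x_+=\operatorname*{argmin}_{u\in Q} m(u),\qquad m(u)=f(x)+\langle g,u-x\rangle+D_H(u,x).\;} \tag{3}$$

Here $H$ is a rescaled version of $h$, and the mean of $g$ is a multiple of $\nabla f(x)$. In the iteration bounds, the smoothness and noise hypotheses of [7] serve only to control $\mathbf E[f(x_+)-m(x_+)]$. One lemma therefore covers both methods.

**Relative Randomized Coordinate Descent (relRCD).** The main result of [7] is Theorem 4.6. Its proof uses the three point property (Lemma 2.4), a weighted version of it (Lemma 4.4), an iteration bound (Lemma 4.5), and a long summation argument (Lemma A.1). We replace the first three by Lemma 2.1 and the fourth by a one-line induction. The resulting inequality (7) contains the averaging weights, the linear rate, the distance bound and the non-strongly convex rate.

The distance bound printed in Theorem 4.6 fails for a quadratic in three variables (Section 3.4). Ours has an additional term involving $f(x_0)-f(x_*)$, which cannot be dropped. The other two assertions are proved unchanged.

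**Relative Stochastic Gradient Descent (relSGD).** Theorem 5.4 of [7] also follows from Lemma 2.1, so the separate iteration bound in their Lemma 5.2 is unnecessary. We recover the three rates of their Lemma 5.7 without special functions.

### 1.3 Related work on coordinate descent

Expected separable overapproximation (ESO) is due to Richtárik and Takáč [15]. The potential "suboptimality plus distance" was used for Euclidean coordinate descent in [14, 12, 17]. It also appears in [7, Theorem 3.5] for short stepsizes, together with the regrouping that we use in (9). There the remainder term is spent on improving the contraction factor. We observe that keeping it produces exactly the weights of Theorem 4.6.

The proofs in [17, 7], and that of Gao, Lu, Liu and Chu [6] for single block sampling, first estimate the distance to a hypothetical full gradient step. They then convert it into a distance to the actual iterate. Working with (3) avoids this conversion.

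Viewing a coordinate step as a mirror step with a sparse gradient is not new; see, for instance, Dang and Lan [4]. The arguments closest to ours are those of Hendrikx, Bach and Massoulié [10, Appendix A] and Hendrikx [8, Appendix A]. They allow nonuniform probabilities, but rest on directional smoothness rather than a general ESO. In addition, [10] imposes a separability condition on the sampled blocks, and [8] first proves a monotonicity lemma. We need neither step, because for uniform sampling the ESO at the current step is precisely the inequality $\mathbf E f(x_+)\le\mathbf E\,m(x_+)$.

### 1.4 Mirror descent

The first line in the proof of Lemma 2.1 is the three point inequality of Chen and Teboulle [3], which also underlies [1, 11]. Telescoping with weighted averages is standard; see, for example, [13]. Short analyses of stochastic mirror descent under other noise assumptions appear in [5, 9]. The assumptions of [5] exclude coordinate descent, and the function value bounds of [9] concern a transformed objective.

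## 2 Key Lemma

**Lemma 2.1** (Iteration decrease for a random model). *Let $H$ be convex and differentiable, let $x\in Q$, and let $g$ be a random vector with $\mathbf E g=p\nabla f(x)$ for a scalar $p$. Define $m$ and $x_+$ by (3). If $\mathbf E[f(x_+)-m(x_+)]\le\varepsilon$, then for every $u\in Q$,*

$$\mathbf E\big[f(x_+)+D_H(u,x_+)\big]\;\le\;(1-p)f(x)+pf(u)+D_H(u,x)-pD_f(u,x)+\varepsilon. \tag{4}$$

*Proof.* Since $m-H$ is affine, $D_m=D_H$. Since $x_+$ minimizes $m$ on the convex set $Q$,

$$m(u)-m(x_+)=\langle\nabla m(x_+),u-x_+\rangle+D_H(u,x_+)\;\ge\; D_H(u,x_+).$$

Hence the left side of (4) is at most

$$\mathbf E\,m(u)+\varepsilon=f(x)+p\langle\nabla f(x),u-x\rangle+D_H(u,x)+\varepsilon,$$

which equals the right side by the definition of $D_f$. ∎

## 3 Relative Randomized Coordinate Descent

In this section $Q$ is a product of nondegenerate intervals and $h(x)=\sum_i h^{(i)}(x^{(i)})$. Put $D^{(i)}(u,x)=D_{h^{(i)}}(u^{(i)},x^{(i)})$. For a vector $w\ge0$, the function $f$ is *$w$-strongly convex relative to $h$* if

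$$D_f(u,x)\;\ge\;\sum_i w^{(i)}D^{(i)}(u,x),\qquad u,x\in Q. \tag{5}$$

This says that $f-\sum_i w^{(i)}h^{(i)}$ is convex. By continuity, it is equivalent to require it only on the interior of $Q$, as [7] does.

### 3.1 Expected separable overapproximation

Let $\hat S$ be a random subset of $\{1,\dots,n\}$ with $p^{(i)}=\mathbf P(i\in\hat S)>0$. Write $z_S$ for the vector $z$ with its coordinates outside $S$ set to zero. Given a positive vector $v$, put

$$H(x)=\sum_i v^{(i)}h^{(i)}(x^{(i)}),\qquad \delta^{(i)}(y,x)=\nabla_i f(x)\,(y^{(i)}-x^{(i)})+v^{(i)}D^{(i)}(y,x).$$

Thus $D_H$ is the weighted distance denoted by $D_h(\cdot,\cdot)_v$ in [7].

**Definition 3.1** ($h$-ESO [7]). We write $(f,\hat S)\sim\mathrm{ESO}_h(v)$ if

$$\mathbf E f\big(x+(y-x)_{\hat S}\big)\;\le\; f(x)+\sum_i p^{(i)}\delta^{(i)}(y,x),\qquad x,y\in Q. \tag{6}$$

When $y$ and $x$ differ only in coordinate $i$, inequality (6) reduces to $D_f(y,x)\le v^{(i)}D^{(i)}(y,x)$. Together with (5), this forces $w^{(i)}\le v^{(i)}$.

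### 3.2 Algorithm

> **Algorithm 1: relRCD** [7]
>
> **Input:** $x_0\in Q$, the vector $v$, and a sampling $\hat S$ with $p^{(i)}=p_0$ for all $i$.
>
> For $t=0,1,\dots$
> 1. Draw an independent copy $S_t$ of $\hat S$.
> 2. Let $x_{t+1}$ minimize $\langle\nabla f(x_t),u\rangle+D_H(u,x_t)$ over those $u\in Q$ that agree with $x_t$ outside $S_t$.

Let $y_t$ minimize the same function over all of $Q$; this point is called $x_{(t+1,*)}$ in [7]. By separability, $x_{t+1}=x_t+(y_t-x_t)_{S_t}$.

### 3.3 Analysis

Set

$$r_t=\mathbf E f(x_t)-f(x_*),\qquad d_t=\mathbf E D_H(x_*,x_t),\qquad \Delta=\min_i\frac{w^{(i)}}{v^{(i)}}\in[0,1],\qquad \rho=1-p_0\Delta .$$

We use the convention $0^0=1$.

**Theorem 3.2** (Convergence of Algorithm 1). *Assume (5) and (6), and let $B=\rho d_0+(1-p_0)r_0$. Then for every $k\ge1$,*

$$d_k+r_k+p_0(1-\Delta)\sum_{t=1}^{k-1}\rho^{\,k-1-t}\,r_t\;\le\;\rho^{\,k-1}B. \tag{7}$$

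*Moreover, $\{r_t\}$ is nonincreasing and*

$$p_0\sum_{t\ge0}\mathbf E D_H(x_t,y_t)\;\le\; r_0. \tag{8}$$

*Proof.* Condition on $x_t$ and take $g=(\nabla f(x_t))_{S_t}$, whose mean is $p_0\nabla f(x_t)$. The model in (3) becomes

$$m(u)=f(x_t)+\sum_{i\in S_t}\delta^{(i)}(u,x_t)+\sum_{i\notin S_t}v^{(i)}D^{(i)}(u,x_t).$$

The point $x_{t+1}$ minimizes the first sum and makes the second, nonnegative sum vanish. It therefore minimizes $m$ on $Q$, and $\mathbf E\,m(x_{t+1})$ is the right side of (6) for $x=x_t$, $y=y_t$. So Lemma 2.1 applies with $p=p_0$ and $\varepsilon=0$.

Take $u=x_*$ in (4), use $D_f\ge\Delta D_H$, and average over $x_t$:

$$d_{t+1}+r_{t+1}\;\le\;\rho d_t+(1-p_0)r_t\;=\;\rho\,(d_t+r_t)-p_0(1-\Delta)\,r_t. \tag{9}$$

For $t=0$ this is (7) with $k=1$. Multiplying (7) by $\rho$ and adding (9) with $t=k$ gives (7) for $k+1$.

Taking $u=x_t$ in (4) gives $\mathbf E D_H(x_t,x_{t+1})\le r_t-r_{t+1}$. The left side equals $p_0\mathbf E D_H(x_t,y_t)\ge0$, because each coordinate is sampled with probability $p_0$. This proves monotonicity, and summing over $t$ proves (8). ∎

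The statements of [7] follow on dividing (7) by the sum of its weights.

#### 3.3.1 Strongly convex case: $\Delta>0$

**Corollary 3.3** ([7, Theorem 4.6], with the distance bound corrected). *Assume (5) and (6) with $\Delta>0$. For every $k\ge1$ there is a positive vector $c\in\mathbb R^k$ with $\sum_t c_t=1$ such that*

$$\sum_{t=1}^k c_t r_t\;\le\;\frac{(1-p_0\Delta)\,d_0+(1-p_0)\,r_0}{1-\Delta^{-1}+\Delta^{-1}(1-p_0\Delta)^{1-k}}. \tag{10}$$

*If $p_0=\Delta=1$, the right side is read as $0$. Furthermore,*

$$d_k\;\le\;(1-p_0\Delta)^k\,d_0+(1-p_0)(1-p_0\Delta)^{k-1}\,r_0, \tag{11}$$

$$\frac1k\sum_{t=1}^k\mathbf E D_H(x_t,y_t)\;\le\;\frac{r_0}{kp_0}. \tag{12}$$

*Proof.* The coefficients of $r_1,\dots,r_k$ in (7) sum to

$$1+\frac{1-\Delta}{\Delta}\big(1-\rho^{k-1}\big)=\Delta^{-1}+(1-\Delta^{-1})\rho^{k-1}.$$

Dropping $d_k$ and dividing by this number gives (10). The weights are positive if $\Delta<1$, and Remark 1 covers $\Delta=1$. Keeping only $d_k$ in (7) gives (11), and (8) gives (12). ∎

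These weights coincide with those of [7, Lemma A.1]. Since $\{r_t\}$ is nonincreasing, the right side of (10) also bounds the last error $r_k$.

*Remark 1.* For $\Delta=1$ the weights are $(0,\dots,0,1)$, both here and in [7], and (7) reads $d_k+r_k\le\rho^k(d_0+r_0)$. If this bound is zero, then $r_1=\dots=r_k=0$ and any weights will do. Otherwise $r_k$ is strictly below it, since $d_k=0$ forces $r_k=0$. A small perturbation then makes all weights positive.

#### 3.3.2 Non-strongly convex case: $\Delta=0$

**Corollary 3.4** ([7, Theorem 4.7]). *Assume (6), and let $c$ be the probability vector proportional to $(p_0,\dots,p_0,1)$. Then*

$$\sum_{t=1}^k c_t r_t\;\le\;\frac{d_0+(1-p_0)r_0}{1+p_0(k-1)}.$$

*Proof.* Use (7) with $w=0$, so that $\Delta=0$ and $\rho=1$. ∎

The short stepsize results [7, Theorems 3.2 and 3.3] are the case $v^{(i)}=L$, $w^{(i)}=\mu$ of these two corollaries.

### 3.4 The distance bound

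In place of (11), Theorem 4.6 of [7] asserts

$$d_k\;\le\;(1-p_0\Delta)^k d_0. \tag{13}$$

The argument there discards $(1-p_0)r_t-r_{t+1}$ from (9) on the ground that $\{r_t\}$ is nonincreasing. However, this quantity can be positive.

**Proposition 3.5** (Counterexample). *Under the hypotheses of Corollary 3.3, inequality (13) can fail, even if its right side is multiplied by any fixed constant. For $p_0=1/n$, the factor $1-p_0$ in (11) cannot be replaced by a number smaller than $1-2p_0$.*

*Proof.* Let $Q=\mathbb R^n$ and $h=\frac12\|\cdot\|^2$, and let $\hat S$ be a single uniformly chosen coordinate. For $\Delta\in(0,1)$, put

$$f(x)=\frac\Delta2\|x\|^2+\frac{1-\Delta}{2}\Big(\sum_i x^{(i)}\Big)^2 .$$

The Hessian has unit diagonal and dominates $\Delta I$. Hence (6) holds with $v^{(i)}=1$, (5) holds with $w^{(i)}=\Delta$, and $x_*=0$. From $x_0=(1,\dots,1)$, the first step changes the sampled coordinate to $-(1-\Delta)(n-1)$. Thus

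$$d_0=\frac n2,\qquad d_1=\frac{n-1+(1-\Delta)^2(n-1)^2}{2},\qquad r_0=\frac{\Delta n+(1-\Delta)n^2}{2}.$$

For $n=3$ and $\Delta=\frac12$ we get $d_1=\frac32$, whereas (13) requires $d_1\le\frac54$. For $\Delta=\frac12$ and $n\to\infty$, the ratio $d_1/d_0$ is unbounded. Finally, for fixed $n$ and $\Delta\to0$, we have $(d_1-\rho d_0)/r_0\to1-2/n$. ∎

*Remark 2.* Inequality (13) does hold when $D_f\le D_H$, which includes both $p_0=1$ and the short stepsizes $v^{(i)}=L$. In that case Lemma 2.1 with $g=\nabla f(x_t)$, $p=1$ and $\varepsilon=0$ gives $D_H(x_*,y_t)\le(1-\Delta)D_H(x_*,x_t)$. Therefore $d_{t+1}=(1-p_0)d_t+p_0\mathbf E D_H(x_*,y_t)\le\rho d_t$.

## 4 Relative Stochastic Gradient Descent

We now drop separability and assume (2) with $0\le\mu\le L$ and $L>0$.

### 4.1 Algorithm

> **Algorithm 2: relSGD** [7]
>
> **Input:** $x_0\in Q$ and parameters $L_t\ge L$ with $L_0=L$.
>
> For $t=0,1,\dots$
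> 1. Draw $g_t$ with $\mathbf E[g_t\mid x_t]=\nabla f(x_t)$.
> 2. Let $x_{t+1}$ minimize $\langle g_t,u\rangle+L_tD_h(u,x_t)$ over $Q$.

The condition $L_t\ge L$ is taken from [7, Section 1.4]. Let $y_t$ be the point obtained in step 2 with $\nabla f(x_t)$ in place of $g_t$.

**Assumption 4.1** ([7, Assumption 5.1]). For every $t$,

$$L_t\,\mathbf E\big[\langle\nabla f(x_t)-g_t,\;x_{t+1}-y_t\rangle\mid x_t\big]\;\le\;\sigma^2. \tag{14}$$

### 4.2 General stepsize rule

We keep the notation $r_t$ and now write $d_t=\mathbf E D_h(x_*,x_t)$. Assuming $L_t>\mu$ for $t\ge1$, so that the weights exist, define

$$c_0=1,\qquad c_t=\frac{L_{t-1}}{L_t-\mu}\,c_{t-1},\qquad C_k=\sum_{t=0}^{k-1}c_t,\qquad N_k=\sum_{t=0}^{k-1}\frac{c_t}{L_t}.$$

**Theorem 4.2** (Convergence of Algorithm 2; [7, Theorem 5.4]). *Under (2) and (14), for every $k\ge1$,*

$$\sum_{t=1}^k\frac{c_{t-1}}{C_k}\,r_t\;\le\;\frac{(L-\mu)d_0+\sigma^2N_k}{C_k}. \tag{15}$$

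*Proof.* Condition on $x_t$, and take $H=L_th$ and $g=g_t$ in (3). Since $D_f\le D_H$,

$$f(x_{t+1})-m(x_{t+1})\;\le\;\langle\nabla f(x_t)-g_t,\;x_{t+1}-x_t\rangle .$$

By unbiasedness, replacing $x_{t+1}-x_t$ with $x_{t+1}-y_t$ does not change the mean of the right side. So Lemma 2.1 applies with $p=1$ and $\varepsilon=\sigma^2/L_t$. Taking $u=x_*$ and averaging over $x_t$ gives

$$r_{t+1}+L_td_{t+1}\;\le\;(L_t-\mu)d_t+\sigma^2/L_t .$$

Multiply by $c_t$ and sum over $0\le t<k$. The distances telescope because $c_t(L_t-\mu)=c_{t-1}L_{t-1}$. Dropping the term with $d_k$ and dividing by $C_k$ gives (15). ∎

### 4.3 Choice of stepsizes

**Lemma 4.3** (Linearly increasing parameters). *Let $\mu>0$ and $L_t=L+\alpha t$ with $\alpha>0$. Then*

$$C_k\ge1+\frac L\mu\left[\Big(\frac{L_k}{L_1}\Big)^{\mu/\alpha}-1\right],
\qquad
N_k\le\begin{cases}
\dfrac1L+\dfrac1{\alpha-\mu}, & \alpha>\mu,\\[2ex]
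\dfrac1L+\dfrac1\mu\log\dfrac{L_k}{L}, & \alpha=\mu,\\[2ex]
\dfrac{\mu}{\mu-\alpha}\cdot\dfrac{C_k}{L_{k-1}}, & \alpha<\mu.
\end{cases}$$

The proof is in Appendix A. In these three cases the right side of (15) is $O(k^{-\mu/\alpha})$, $O(\log(k)/k)$ and $O(1/k)$, respectively. These are the rates obtained from [7, Lemma 5.7], although the explicit constants differ.

## 5 Conclusions and Extensions

Both key results of [7] follow from the optimality condition for the model (3). We close with one extension that the same proof provides.

**Arbitrary sampling for relRCD.** Section 7 of [7] asks about unequal probabilities $p^{(i)}$. Put $p_0=\min_i p^{(i)}$. In the proof of Theorem 3.2, multiply the $i$-th term of $H$ and the $i$-th coordinate of $g$ by $p_0/p^{(i)}$. The minimizer of $m$ is unchanged, and $\mathbf E g=p_0\nabla f(x_t)$. Since $\delta^{(i)}(y_t,x_t)\le\delta^{(i)}(x_t,x_t)=0$, conditionally on $x_t$ we have

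$$\mathbf E f(x_{t+1})\le f(x_t)+\sum_i p^{(i)}\delta^{(i)}(y_t,x_t)\le f(x_t)+p_0\sum_i\delta^{(i)}(y_t,x_t)=\mathbf E\,m(x_{t+1}).$$

Hence (7) holds for the rescaled $H$, with

$$\Delta=\min_i\frac{p^{(i)}w^{(i)}}{p_0v^{(i)}}\le1,\qquad \rho=1-\min_i\frac{p^{(i)}w^{(i)}}{v^{(i)}}.$$

This is the rate known in the Euclidean case [16]. For nonuniform Bregman coordinate descent under directional smoothness, see [10, 8].

## A Proof of Lemma 4.3

For $t\ge1$, the recurrence defining $c_t$ has two telescoping forms:

$$\mu c_t=c_tL_t-c_{t-1}L_{t-1},\qquad (\mu-\alpha)\frac{c_t}{L_{t-1}}=c_t-c_{t-1}. \tag{16}$$

The first gives $\mu C_k=\mu+c_{k-1}L_{k-1}-L$. Also,

$$\frac{c_tL_t}{c_{t-1}L_{t-1}}=\frac1{1-\mu/L_t}\;\ge\; e^{\mu/L_t}\;\ge\;\Big(\frac{L_{t+1}}{L_t}\Big)^{\mu/\alpha}.$$

Multiplying over $1\le t<k$ gives $c_{k-1}L_{k-1}\ge L(L_k/L_1)^{\mu/\alpha}$, and the bound on $C_k$ follows.

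If $\alpha>\mu$, the second identity in (16) and $L_t\ge L_{t-1}$ give

$$N_k\le\frac1L+\frac{1-c_{k-1}}{\alpha-\mu}\le\frac1L+\frac1{\alpha-\mu}.$$

If $\alpha=\mu$, then $c_t=1$ for all $t$, and

$$N_k\le\frac1L+\int_0^k\frac{ds}{L+\mu s}=\frac1L+\frac1\mu\log\frac{L_k}{L}.$$

If $\alpha<\mu$, set $L_{-1}=L-\alpha>0$ and $c_{-1}=(L-\mu)/L_{-1}\ge0$, so that (16) holds for $t=0$ as well. Summing both identities over $0\le t<k$ gives

$$\mu C_k=c_{k-1}L_{k-1}-c_{-1}L_{-1}\;\ge\; L_{k-1}(c_{k-1}-c_{-1})\;\ge\; L_{k-1}(\mu-\alpha)N_k .$$

This proves the last case. ∎

## B Notation Glossary

| Symbol | Meaning |
|---|---|
| $D_\phi$ | Bregman distance of $\phi$ |
| $m$ | random model (3) |
| $H$ | $\sum_i v^{(i)}h^{(i)}$ for relRCD; $L_th$ for relSGD |
| $y_t$ | step from $x_t$ with the full gradient |
| $r_t$ | $\mathbf E f(x_t)-f(x_*)$ |
| $d_t$ | $\mathbf E D_H(x_*,x_t)$ for relRCD; $\mathbf E D_h(x_*,x_t)$ for relSGD |
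| $v,\ w$ | ESO and strong convexity parameters |
| $p_0,\ \Delta,\ \rho$ | sampling probability, $\min_i w^{(i)}/v^{(i)}$, and $1-p_0\Delta$ |
| $L_t,\ \sigma^2$ | stepsize parameters and noise bound for relSGD |
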